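\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Y{\mathbf{Y}}
\def\K{\mathbf{K}}
\def\bx{\mathbf{x}}
\def\y{\mathbf{y}}
\def\ii{{\rm i}}
\def\re{{\rm Re}\,}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cE{\mathcal{E}}
\def\cC{\mathcal{C}}

\begin{document}

\title[A Carleson theorem for maximum entropy]{A Carleson theorem for maximum-entropy estimation, with application to parametric optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given the moments up to order $d$ of an unknown density $g$, the maximum-entropy method returns an estimate $h_d$ which is the exponential of a polynomial. In the joint+marginal approach to parametric optimization, $g$ is a coordinate of the optimal solution as a function of the parameter, and it is its values that one needs. The classical theory gives convergence of $h_d$ in the mean, or else assumes that $g$ is smooth. We prove the analogue of Carleson's theorem for this nonlinear method: on the circle, $h_d\to g$ almost everywhere for every density $g$ that has finite entropy and is bounded away from zero. No regularity is assumed, and $g$ may be unbounded. Hence, after adding a known shift, the optimal solution of a one-parameter problem is recovered at almost every value of the parameter, even when it is merely measurable. For polynomial data, a much simpler argument gives almost everywhere convergence, with a rate, for any number of parameters.
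\end{abstract}

\keywords{Maximum entropy; moment problem; almost everywhere convergence; parametric optimization}
\subjclass{42A20, 44A60, 94A17, 90C31}

\maketitle

\section{Introduction}

Consider an optimization problem which depends on a parameter $\y\in\Y$, with optimal solution $\bx^*(\y)$, and let $\varphi$ be a probability measure on $\Y$. The joint+marginal approach of Lasserre \cite{las} gives access to the moments $\int\y^\beta x^*_k(\y)\,d\varphi$. To return from these numbers to the function $x_k^*$, it is proposed in \cite[\S 3.5]{las} to maximize the Boltzmann--Shannon entropy under the moment constraints, and to use the value of the resulting estimate at $\y$ as the starting point of a local method. The convergence result available there is only weak, and \cite{las} points out that it says nothing about individual values of $\y$.

The question belongs to the maximum-entropy method itself. Weak convergence of the estimates $h_d$ to the density $g$ goes back to Mead and Papanicolaou \cite{mp}. Borwein and Lewis \cite{bl} proved convergence in $L_1$, and uniform convergence for sufficiently smooth positive densities. Barron and Sheu \cite{bs} obtained rates when $\log g$ lies in a Sobolev space. For discontinuous densities one observes Gibbs oscillations, see e.g. \cite{bp}. Pointwise recovery is possible with the different estimator of Marx et al. \cite{marx}, which needs the moments of all powers of $g$. To our knowledge, almost everywhere convergence of $h_d$ was not known even for all continuous positive $g$.

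If the entropy is replaced with the $L_2$ norm then, on the circle, $h_d$ becomes the $d$-th Fourier sum of $g$, and the question is Lusin's problem, solved by Carleson \cite{carleson}. With the Burg entropy it is the nonlinear Carleson problem for orthogonal polynomials; for that problem and its continuous version see \cite{mtt,bd,pol}. In both cases $h_{d+1}$ is obtained from $h_d$ by an explicit recursion. Nothing of the kind is available for the Boltzmann--Shannon entropy, where each $h_d$ is only known as the solution of a convex program.

The purpose of this paper is to show that almost everywhere convergence holds nevertheless.

\subsection*{Contribution}

(a) Our main result, Theorem \ref{main}, states that on the circle $h_d\to g$ almost everywhere, as soon as $g$ is bounded away from zero and has finite entropy relative to the prior. The prior is an arbitrary positive integrable function.

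(b) By a change of variable the result applies to power moments on an interval. For a problem with one parameter and continuous data, the optimal solution is therefore recovered almost everywhere from its moments (Corollary \ref{interval}).

(c) For polynomial data, the optimal solution is semi-algebraic and the entropy error decays like a power of $d$. Then an argument of Rademacher--Menshov type suffices. It gives the almost everywhere rate $O(d^{-\alpha})$ for every $\alpha<1/2$, with any number of parameters, and it covers boolean variables (Theorem \ref{several}).

The proof of (a) does not use Carleson's theorem, but its plan is taken from \cite{carleson}: one classifies the pairs (arc, frequency) by size, counts the large ones, and replaces a given frequency with one that has been counted. This plan was carried out for a nonlinear problem, in a Cantor group model, by Muscalu, Tao and Thiele \cite{mtt}. We also use Csisz\'ar's Pythagorean identity \cite{csiszar}, Szeg\H{o}'s outer functions, the contour argument in M. Riesz's proof of the conjugate function theorem, and Kolmogorov's chaining. Localizing an entropy with the Poisson kernel is an idea found in Bessonov and Denisov \cite{bd}. The new point is that the error in the localized Pythagorean identity is the real part of an analytic function, which is almost positive except at a limited number of pairs (arc, frequency). This replaces both linearity and the recursion.

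\section{A related projection problem}

\subsection*{The parametric optimization problem}
Let $\Y\subset\R^p$ and $\K\subset\R^n\times\Y$ be compact, let $f$ be continuous, and let $\varphi$ be an absolutely continuous probability measure on $\Y$. We assume that
\begin{equation}\label{pb}
\min_\bx\,\{\,f(\bx,\y)\,:\,(\bx,\y)\in\K\,\}
\end{equation}
is feasible for every $\y\in\Y$ and has a unique solution $\bx^*(\y)$ for almost every $\y$. The map $\bx^*$ is bounded and measurable \cite[\S 2]{las}. We say that the data are {\it polynomial} if $f$ is a polynomial and $\K,\Y$ are basic semi-algebraic.

\subsection{Maximum-entropy estimates}
We treat two settings together. In the first, $V_d$ is the space of polynomials of degree at most $d$ on $(\Y,\varphi)$. In the second, $\Y$ is the circle $\T=\R/2\pi\mathbb{Z}$, $\varphi$ is the normalized Lebesgue measure $m$, and $V_d$ is the space of real trigonometric polynomials of degree at most $d$.

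For $a\geq0$ and $b,c>0$, put $D(a,b):=a\log(a/b)-a+b$. Then
\begin{equation}\label{three}
D(a,b)\geq(\sqrt a-\sqrt b)^2,\qquad D(a,b)+D(b,c)=D(a,c)+(b-a)\log\frac bc .
\end{equation}
Let the prior $\omega>0$ and the density $g\geq0$ be integrable, with $\int g\,d\varphi>0$ and
\begin{equation}\label{finite}
\int D(g,\omega)\,d\varphi<\infty .
\end{equation}
The {\it maximum-entropy estimate} $h_d$ minimizes $\int D(h,\omega)\,d\varphi$ among all $h\geq0$ such that $\int (h-g)\,q\,d\varphi=0$ for every $q\in V_d$. For $\omega=1$ this amounts to maximizing $-\int h\log h\,d\varphi$. Write $\Delta_d:=\int D(g,h_d)\,d\varphi$. The next lemma is classical \cite{csiszar,bl}.

\begin{lem}\label{basic}
{\rm (a)} One has $h_d=\omega e^{q_d}$, where $q_d$ is the unique minimizer of $\int D(g,\omega e^q)\,d\varphi$ over $q\in V_d$.

{\rm (b)} For $k\leq l$, $\int D(h_l,h_k)\,d\varphi=\Delta_k-\Delta_l$.

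{\rm (c)} $\Delta_d\downarrow0$. In particular $\sqrt{h_d}\to\sqrt g$ in $L_2(\varphi)$.
\end{lem}
\begin{proof}
Up to a constant, the function in (a) is $\int(\omega e^q-gq)\,d\varphi$. It is strictly convex, and it tends to $+\infty$ along every ray because a nonzero $q$ is nonzero almost everywhere. So it has a unique minimizer, at which the first-order conditions are the moment constraints. Integrating the identity in (\ref{three}) for the triples $(h,\omega e^{q_d},\omega)$ and $(g,h_l,h_k)$ gives (a) and (b). For (c), let $u_N$ be $\log(g/\omega)$ truncated at $\pm N$. Then $D(g,\omega e^{u_N})$ is dominated by $D(g,\omega)$ and tends to $0$, and each $u_N$ is an almost everywhere limit of uniformly bounded elements of $\bigcup_dV_d$.
\end{proof}

\section{Pointwise convergence of the estimates}

\subsection{The main result}

\begin{thm}\label{main}
Let $g$ and $\omega$ be positive integrable functions on $\T$ which satisfy (\ref{finite}), and assume that $g$ is bounded away from zero. Then
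\[\lim_{d\to\infty}h_d(\theta)=g(\theta)\qquad\mbox{for almost every }\theta\in\T.\]
\end{thm}
The proof is given in Section \ref{appendix}. With $\omega=1$, the hypotheses say that $g\geq c>0$ and $\int g\log g<\infty$.

\subsection{Problems with one parameter}
In the rest of this section the estimates on $\Y$ are taken with $\omega=1$. Let $\varphi_0$ be the arcsine law $dy/(\pi\sqrt{y(1-y)})$ on $[0,1]$.

\begin{cor}\label{interval}
Let $\Y=[0,1]$ and let $\varphi$ have a positive density. If $\int g\log g\,d\varphi<\infty$ and $g\,d\varphi\geq c\,d\varphi_0$ for some $c>0$, then $h_d\to g$ almost everywhere. In particular this holds for problem (\ref{pb}), with $a<\inf x^*_k$, in the two cases:

{\rm (a)} $\varphi=\varphi_0$ and $g=x_k^*-a$;

{\rm (b)} $\varphi$ is uniform and $g=x_k^*-a+(y(1-y))^{-1/2}$.
\end{cor}
\begin{proof}
The map $y=(1+\cos\theta)/2$ sends $m$ to $\varphi_0$. Apply Theorem \ref{main} to the prior $\omega=d\varphi/d\varphi_0$ and the density $g\omega$, viewed as even functions of $\theta$. By uniqueness $q_d$ is even, hence a polynomial of degree at most $d$ in $y$, and $e^{q_d}$ is the estimate of $g$ on $(\Y,\varphi)$.
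\end{proof}

In both cases the moments of $g$ differ from those of $x_k^*$ by explicit numbers.

\subsection{Polynomial problems with several parameters}

\begin{thm}\label{several}
Assume that the data of (\ref{pb}) are polynomial and that $\varphi$ has a bounded density. Let $g:=x_k^*-a$, where the constant $a$ is such that $g\geq0$ and $\int g\,d\varphi>0$. Then for $\varphi$-almost every $\y$ and every $\alpha<1/2$,
\[h_d(\y)-g(\y)=O(d^{-\alpha}).\]
\end{thm}
\begin{proof}
We may assume that $\Y\subset[-1,1]^p$. Put $g=0$ wherever the solution is not unique, and outside $\Y$. Then $g$ is bounded and semi-algebraic, so the number of its intervals of monotonicity on lines parallel to the axes is uniformly bounded \cite[Ch. 3]{dries}. Hence $u:=\log\max(g,1/d)$ has variation $O(\log d)$ on these lines. Substitute $y_j=\cos\theta_j$ and convolve $u$ in each variable with the Fej\'er kernel of degree $\lfloor d/p\rfloor$. This gives $q\in V_d$ with $q\leq\sup u$ and $\int|q-u|\,d\varphi=O(d^{-1}\log^2d)$. As $D(g,e^q)\leq C|q-u|+1/d$, Lemma \ref{basic}(a) yields $\Delta_d=O(d^{-1}\log^2d)$.

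Let $N=2^j$. For $N\leq d\leq2N$, the interval $[N,d]$ is a union of at most $j+1$ dyadic intervals. Therefore
\[\max_{N\leq d\leq 2N}(\sqrt{h_d}-\sqrt{h_N})^2\leq(j+1)\sum(\sqrt{h_l}-\sqrt{h_{l'}})^2,\]
the sum being over all dyadic intervals $[l',l]\subset[N,2N]$ with integer endpoints. By Lemma \ref{basic}(b) and (\ref{three}), the intervals of each length contribute at most $\Delta_N$ to the integral of this sum. Hence
\[\int\max_{N\leq d\leq 2N}(\sqrt{h_d}-\sqrt g)^2\,d\varphi\leq(j+2)^2\Delta_N=O(j^42^{-j}),\]
and the Borel--Cantelli lemma concludes.
\end{proof}

\subsection*{Moments from the semidefinite relaxations}
Under the hypotheses of \cite[Theorem 3.3]{las}, the relaxation of order $i$ provides approximate moments which converge to those of $g$. The map sending $q\in V_d$ to the moments of $e^q$ has a positive definite Jacobian. So for fixed $d$, the estimate $h_d^i$ built from the approximate moments exists for large $i$ and tends uniformly to $h_d$. Choose $i(d)$ such that $|h^i_d-h_d|\leq1/d$ for all $i\geq i(d)$. Then Theorem \ref{several} holds for these computed estimates as well. We claim no bound on $i(d)$.

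\subsection{Illustrative examples}

\begin{ex}
{\rm If $x_k$ is boolean and the data are polynomial, then by Theorem \ref{several}, for almost every $\y$, rounding $h_d(\y)+a$ gives exactly $x_k^*(\y)$ for all large $d$. The theorem also covers the discontinuous solution in Example 4 of \cite{las}.}
\end{ex}

\begin{ex}
{\rm Let $A\subset[0,1]$ be any nonempty closed set, and maximize $x\in\{0,1\}$ subject to $x\,{\rm dist}(y,A)\leq0$. The data are continuous and $x^*$ is the indicator function of $A$, which may be discontinuous on a set of positive measure. Corollary \ref{interval} still recovers $x^*(y)$ for almost every $y$.}
\end{ex}

\begin{rem}
{\rm We do not know whether the lower bound on $g$ can be removed from Theorem \ref{main}. In particular, for uniform $\varphi$ and non-polynomial data, our proof needs the shift in Corollary \ref{interval}(b) and does not allow a constant one. We also leave open the case of several parameters with non-polynomial data.}
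\end{rem}

\section{Appendix}\label{appendix}
\noindent{\bf Proof of Theorem \ref{main}.}
We attach to each degree $k$ an analytic function $G_k$ which controls the local distance from $h_k$ to $g$, and we follow these functions along the dyadic arcs that shrink to a point. As long as they all stay small, each one is almost positive unless some entropy is located near the degree $k$ (\S\ref{s-flat}). An almost positive analytic function can grow only above a very small set. The places where entropy is located are counted in \S\ref{s-count}, and in \S\ref{s-net} all nearby degrees are reduced to a few representatives. A union bound then shows that all the $G_k$ do stay small.

\subsection{Notation and preliminaries}
Fix $M\geq1+\int g\,dm$ such that $g\geq1/M$. The letters $C,c$ and the symbols $O,\asymp$ refer to positive constants that depend only on $M$, and $C_0$ is absolute. We choose, in this order: a small $\lambda=\lambda(M)$; a number $T=T(M)\geq10$ with $e^{-T/5}\leq\lambda$; a large integer $j_0\geq3$; a small $\tau_0$; a small $\delta$. A constant which multiplies a positive power of $\lambda$ never depends on $\lambda$ or $T$.

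Replacing the prior $\omega$ with $h_n$ changes the sequence $(h_k)$ into $(h_{\max(k,n)})$, and so does not affect its tail. By Lemma \ref{basic}(c) we may thus assume that
\[q_0=0,\qquad h_0=\omega,\qquad \int D(g,\omega)\,dm\leq\delta .\]
We put $h_\infty:=g$.

Functions on $\T$ are viewed as periodic functions on $\R$. For $z=\theta+\ii s$ with $s>0$, let
\[P_z[f]:=\sum_n\hat f(n)e^{\ii n\theta-|n|s},\qquad f^+(z):=\sum_{n>0}\hat f(n)e^{\ii nz},\]
so that $P_z[f]$ is the Poisson integral. Let $e_k(\theta):=e^{\ii k\theta}$. Trigonometric polynomials are extended as entire functions. Let $q\in V_k$, and let $f\in L_1$ be real with $\hat f(n)=0$ for $|n|\leq k$. Comparing Fourier series, with $E:=e^{-\ii kz}f^+(z)$,
\begin{equation}\label{fourier}
P_z[e_kq]=e^{\ii kz}q(z),\qquad P_z[e_kf]=\overline E+e^{2\ii kz}E,\qquad P_z[fq]=2\,\re\big(q(z)f^+(z)\big).
\end{equation}
In particular $|E|\leq2P_z[|f|]$ if $ks\geq1$. Since the de la Vall\'ee Poussin kernel reproduces $V_k$, we also have, for $k\geq1$,
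\begin{equation}\label{vp}
|q(\theta)|\leq C_0\,P_{\theta+\ii/k}[|q|].
\end{equation}

Define the analytic functions
\[B_k(z):=e^{\ii kz}q_k(z),\qquad E_k(z):=e^{-\ii kz}(h_k-g)^+(z),\qquad G_k:=B_kE_k,\]
with $E_\infty=G_\infty=0$. With $H_{lk}:=\sqrt{h_l}-\sqrt{h_k}$, define also
\[D_z(l,k):=P_z[D(h_l,h_k)],\qquad U_k(z):=D_z(\infty,k),\qquad\varrho_z(k,l):=P_z[H_{lk}^2]^{1/2}.\]
Then $\varrho_z$ satisfies the triangle inequality and $\varrho_z(k,l)^2\leq D_z(l,k)$. Both sides of this inequality are nonnegative harmonic functions of $z$, and we use Harnack's inequality freely.

For $a\leq k\leq b\leq\infty$ with $k$ finite, (\ref{three}) and (\ref{fourier}) give the {\it local Pythagorean identity}
\begin{equation}\label{pyth}
D_z(b,k)+D_z(k,a)=D_z(b,a)+2\,\re(\tilde B\tilde E),
\end{equation}
where $\tilde B:=B_k-e^{\ii(k-a)z}B_a$ and $\tilde E:=E_k-e^{\ii(b-k)z}E_b$. Taking the largest index infinite, we get for $a<b\leq\infty$
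\begin{equation}\label{tele}
D_z(b,a)=U_a-U_b+2\,\re G_b-2\,\re\big(e^{\ii(b-a)z}B_aE_b\big).
\end{equation}
As $B_0=0$, it follows that
\begin{equation}\label{UG}
U_k\leq U_0+2|G_k|.
\end{equation}
Finally $D(g,ge^t)=g\chi$ with $\chi=e^t-1-t$, and $|t|+|e^t-1|\leq C_0(\sqrt\chi+\chi)$. As $g\geq1/M$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{close}
P_z\big[\,|h_k-g|+|\log(h_k/g)|\,\big]\leq C\big(U_k(z)^{1/2}+U_k(z)\big)\qquad\mbox{if }P_z[g]\leq M.
\end{equation}
In the same way, the integral of $|h_k-g|+|\log(h_k/g)|$ over $\T$ is at most $C\sqrt\delta$, for all $k$.

\subsubsection*{Good arcs}
An {\it arc} always means a dyadic arc. An arc $I$ of generation $j$ has length $s_I=s_j:=2\pi2^{-j}$ and center $\theta_I$. Put $z_I:=\theta_I+\ii s_I$, $\varrho_I:=\varrho_{z_I}$, and
\begin{align*}
W(I)&:=\{\theta+\ii s:\ |\theta-\theta_I|\leq10s_I,\ s_I/10\leq s\leq10s_I\},\\
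W'(I)&:=\{\theta+\ii s:\ |\theta-\theta_I|\leq5s_I,\ s_I/5\leq s\leq5s_I\}.
\end{align*}
The arcs of generation $j_0$ are the {\it top} arcs. The {\it chain} from $I$ to $J\subseteq I$ consists of all arcs between the two, both included. An integer $k$ is {\it admissible} for $I$ if $ks_I\geq T$.

An arc $I$ of generation at least $j_0$ is {\it good} if $P_{z_J}[g]\leq M$ for all $J\supseteq I$, and if for those $J\supseteq I$ of generation at least $j_0$ one has $U_0(z_J)\leq1$ and, for some $w=w_J\in[1/M,M]$,
\begin{equation}\label{good}
P_{z_J}\big[\,|h_k-w|+|\log(h_k/w)|\,\big]\leq\lambda\quad\mbox{for $k=0,\infty$ and all $k$ admissible for $J$.}
\end{equation}
Let $I$ be good and $J\supseteq I$. If $\delta$ is small then
\begin{equation}\label{anc}
P_{z_J}[\,h_k+|q_k|\,]\leq C\quad\mbox{if $k$ is admissible for $J$, or $J$ has generation $<j_0$.}
\end{equation}
Consequently, on $W(I)$,
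\begin{equation}\label{bounds}
|B_k|\leq C\ \mbox{ for all $k$},\qquad |E_k|+|G_k|+U_k\leq C\ \mbox{ for admissible $k$}.
\end{equation}
Only the bound on $B_k$ for $1\leq k<T/s_I$ needs comment. Let $J\supseteq I$ be the smallest arc with $ks_J\geq T$, or $J=\T$ if there is none. By (\ref{vp}), $|B_k(z)|\leq C_0P_{z+\ii/k}[|q_k|]\leq CP_{z_J}[|q_k|]\leq C$.

\begin{lem}\label{top}
If $\delta$ is small enough, then $\sum_k|G_k(z_I)|\leq\tau_0$ for every top arc $I$.
\end{lem}
\begin{proof}
Let $z=z_I$, and let $C'$ depend on $g$, $M$ and $j_0$. The numbers $\kappa_k:=\|H_{k,k-1}\|_2$ satisfy $\sum\kappa_k^2\leq\delta$ by Lemma \ref{basic}(b). One has $|q_k-q_{k-1}|\leq2|H_{k,k-1}|\min(h_k,h_{k-1})^{-1/2}$ and $\|\log h_k\|_1\leq C'$. By subharmonicity of the logarithm of an analytic function and Jensen's inequality,
\[|B_k-e^{\ii z}B_{k-1}|\leq\exp P_z[\log|q_k-q_{k-1}|]\leq C'\kappa_k .\]
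Also $|E_{k-1}-e^{\ii z}E_k|\leq C'\|h_k-h_{k-1}\|_1\leq C'\kappa_k$. Since $B_0=0$ and $(E_k(z))_k$ is bounded, both $|B_k(z)|$ and $|E_k(z)|$ are at most $C'\sum_le^{-|k-l|s_I}\kappa_l$. Young's inequality gives $\sum_k|G_k(z)|\leq C'\delta$.
\end{proof}

\subsection{Flat functions}\label{s-flat}
Put $\eta:=1/100$, $Q:=2000$, and $\psi(\zeta):=|\zeta|-\re\zeta$. An analytic function $G$ on the upper half-plane is {\it $\tau$-flat on $I$} if
\[\psi(G)\leq\epsilon^2(|G|+\tau)\quad\mbox{on }W(I),\]
where $\epsilon$ is the absolute constant of the next lemma. Flatness persists when $\tau$ increases. If $G$ is $\tau$-flat and $|G'-G|\leq\tau$ on $W(I)$, then $G'$ is $C\tau$-flat.

\begin{lem}\label{sector}
If $\epsilon$ is small enough, the following holds for all $G$ and $\tau>0$.

{\rm (a)} If $G$ is $\tau$-flat on $I$, then $|G(z)+\tau|\leq2^\eta|G(z')+\tau|$ for $z,z'\in W'(I)$. If $G$ is $\tau$-flat on the chain from $I$ to $J$, then
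\[|G(z)|+\tau\leq2\,(s_I/s_J)^\eta\,(|G(z')|+\tau),\qquad z\in W'(J),\ z'\in W'(I).\]

{\rm (b)} Fix $I$ and $R\geq1$. Consider the arcs $J\subseteq I$ such that $G$ is $\tau$-flat on the chain from $I$ to $J$ and the ratio $(|G(z_J)|+\tau)/(|G(z_I)|+\tau)$ lies outside $(1/R,R)$. Their union has measure at most $C_0R^{-Q}m(I)$.
\end{lem}
\begin{proof}
Flatness gives $\re(G+\tau)\geq(1-\epsilon^2)(|G|+\tau)$, hence $|\arg(G+\tau)|\leq2\epsilon$ on $W(I)$. So the derivative of $\log(G+\tau)$ is at most $C_0\epsilon/s_I$ on $W'(I)$. This proves (a), because $W'(I)$ contains the points $z_J$ of both children of $I$.

For (b), require $2Q\epsilon\leq\pi/8$. Take finitely many disjoint arcs $J$ as in the statement. On the interval $3I$ define the $1$-Lipschitz function
\[\gamma(\theta):=\min\big(s_I,\ \min_J\,(s_J+{\rm dist}(\theta,J))\big),\]
which equals $s_I$ at both ends. The region $\{\gamma(\theta)\leq s\leq s_I\}$ is covered by the boxes $W'$ of the arcs of the chains from $I$ to the $J$'s. By Cauchy's theorem, $(G+\tau)^{\pm Q}dz$ has the same integral along the graph of $\gamma$ as along the segment $s=s_I$. On the graph, its argument is at most $3\pi/8$ in absolute value. Hence
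\[\int_{3I}|G(\theta+\ii\gamma(\theta))+\tau|^{\pm Q}\,d\theta\leq C_0\,s_I\,|G(z_I)+\tau|^{\pm Q}.\]
On the middle half of $J$ one has $s_J/4\leq\gamma\leq s_J$, so by (a) the integrand there is comparable to $(|G(z_J)|+\tau)^{\pm Q}$. The result follows.
\end{proof}

The next lemma linearizes the exponential. It needs no uniform bound on the $h_k$.

\begin{lem}\label{linear}
Let $I$ be good, $w=w_I$ and $z\in W(I)$. Let $k<l$, each being admissible or equal to $0$ or $\infty$, and write $\varrho=\varrho_z(k,l)$.

{\rm (a)} If $l<\infty$, then $e^{\ii lz}(q_l-q_k)(z)=2w^{-1/2}P_z[e_lH_{lk}]+O(\sqrt\lambda\,\varrho)$.

{\rm (b)} If $k>0$, then $\overline{e^{-\ii kz}(h_l-h_k)^+(z)}=2w^{1/2}P_z[e_kH_{lk}]+O(\sqrt\lambda\,\varrho)$.
\end{lem}
\begin{proof}
(a) Write $H_{lk}=\frac12w^{1/2}\alpha\,(q_l-q_k)$, where $\alpha^2$ lies between $h_k/w$ and $h_l/w$. Let $A$ be the outer function with $|A|=\alpha$ on $\T$ and $A(z)>0$. By (\ref{good}), both $A(z)=\exp P_z[\log\alpha]$ and $P_z[\alpha^2]$ are $1+O(\lambda)$. Hence $P_z[|A-1|^2]=O(\lambda)$. Now $A\,e_l\,(q_l-q_k)$ belongs to the Hardy space, so
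\[A(z)\,e^{\ii lz}(q_l-q_k)(z)=2w^{-1/2}P_z\big[(A/|A|)\,e_lH_{lk}\big].\]
Use $|A/|A|-1|\leq2|A-1|$ and the Cauchy--Schwarz inequality.

(b) We have $h_l-h_k=H_{lk}(\sqrt{h_l}+\sqrt{h_k})$, and $P_z[(\sqrt{h_l}+\sqrt{h_k}-2\sqrt w)^2]=O(\lambda)$. So the right-hand side of (b) is an expression for $P_z[e_k(h_l-h_k)]$. Apply (\ref{fourier}), noting that $|e^{2\ii kz}|\leq e^{-T/5}\leq\lambda$.
\end{proof}

\begin{lem}\label{master}
Let $I$ be good, $z\in W(I)$, and let $a<k<b$ be admissible. With $r:=e^{-(k-a)s}+e^{-(b-k)s}$,
\begin{equation}\label{M1}
\psi(G_k(z))\leq C\,|P_z[e_kH_{ba}]|^2+C\lambda\big(|G_k(z)|+D_z(b,a)\big)+Cr ,
\end{equation}
and therefore
\begin{equation}\label{M2}
\psi(G_k(z))\leq\epsilon^2|G_k(z)|+C\big(D_z(b,a)+r\big).
\end{equation}
The same holds for $(a,b)=(0,\infty)$, with $r=0$.
\end{lem}
\begin{proof}
With the notation of (\ref{pyth}), Lemma \ref{linear} gives
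\[w\tilde B-\overline{\tilde E}=2w^{1/2}P_z[e_kH_{ba}]+O\big(\sqrt\lambda\,(\varrho_z(a,k)+\varrho_z(k,b))\big).\]
Moreover $2w\,\psi(\tilde B\tilde E)\leq|w\tilde B-\overline{\tilde E}|^2$, and by (\ref{pyth}),
\[\varrho_z(a,k)^2+\varrho_z(k,b)^2\leq D_z(b,a)+2|\tilde B\tilde E|.\]
Finally $\tilde B\tilde E=G_k+O(r)$ by (\ref{bounds}). This proves (\ref{M1}). For (\ref{M2}), use $|P_z[e_kH_{ba}]|^2\leq D_z(b,a)$ and take $\lambda$ small.
\end{proof}

To compare two nearby degrees we use the analytic function
\[F_{kl}(z):=(q_l-q_k)(z)\,(h_l-h_k)^+(z).\]

\begin{lem}\label{two}
Let $I$ be good and let $k,l$ be admissible, with $|k-l|s_I\leq\sigma\leq\lambda$. Then $F_{kl}$ is $C\sigma$-flat on $I$, and on $W(I)$,
\[|F_{kl}|+\sigma\asymp\varrho_I(k,l)^2+\sigma,\qquad|G_k-G_l|\leq C\varrho_I(k,l).\]
\end{lem}
\begin{proof}
We may assume that $n:=l-k>0$. Put $B:=e^{\ii lz}(q_l-q_k)$ and $E:=e^{-\ii kz}(h_l-h_k)^+$, so that $F_{kl}=e^{-\ii nz}BE$. Let $z=\theta+\ii s\in W(I)$ and $\varrho=\varrho_z(k,l)$. By Lemma \ref{linear}, $B$ and $E$ are $O(\varrho)$, hence so is $G_l-G_k=BE_l+B_kE$.

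As $P_z[|e_n-e^{\ii n\theta}|^2]=2(1-e^{-ns})=O(\lambda)$, we have
\[P_z[e_lH_{lk}]=e^{\ii n\theta}P_z[e_kH_{lk}]+O(\sqrt\lambda\,\varrho).\]
Lemma \ref{linear} then gives $F_{kl}(z)=4|P_z[e_lH_{lk}]|^2+O(\sqrt\lambda\,\varrho^2)$. So $|F_{kl}|\leq C\varrho^2$ and $\psi(F_{kl})\leq C\sqrt\lambda\,\varrho^2$. For small $\lambda$, the lemma therefore follows from
\begin{equation}\label{strip}
v(z):=P_z[H_{lk}^2]-2\,\re F_{kl}(z)\leq C\sigma .
\end{equation}

To prove (\ref{strip}), note that $H_{lk}^2\leq(h_l-h_k)(q_l-q_k)$. Comparing Fourier series shows that $P_z[(h_l-h_k)(q_l-q_k)]-2\,\re F_{kl}(z)$ is a finite sum of exponentials which vanishes on $\R$. So the periodic harmonic function $v$ has nonpositive upper limit on $\R$.

Let $Y:=1/n\geq2s$. On the line at height $Y$ we have $|B|\leq P[|q_k|+|q_l|]$ and $|E|\leq2P[h_k+h_l]$. Apply (\ref{anc}) to the arc $J\supseteq I$ with $Y\leq s_J<2Y$. With Harnack's inequality this gives $v(\theta'+\ii Y)\leq C(1+|\theta-\theta'|/Y)^4$. In the strip of height $Y$, the harmonic measure at $z$ has density at most $C_0sY^{-2}e^{-|\theta-\theta'|/Y}$ on the upper line. Hence $v(z)\leq Cs/Y\leq C\sigma$.
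\end{proof}

\subsection{Counting the failures of flatness}\label{s-count}
We first show that $G_k$ is small for most $k$ in any long interval.

\begin{lem}\label{quiet}
Let $I$ be good and let $\mathcal K$ consist of $N$ consecutive admissible integers. Then
\[\frac1N\sum_{k\in\mathcal K}|G_k|\leq C(Ns_I)^{-1/2}\quad\mbox{on }W'(I).\]
\end{lem}
\begin{proof}
By (\ref{bounds}) we may assume that $Ns_I\geq1$. Let $\Gamma$ and $S$ be the averages over $\mathcal K$ of $G_k$ and $|G_k|$. Let $J\supseteq I$ have generation at least $j_0$, and let $z\in W(J)$. Put $\nu=\nu_J:=(Ns_J)^{-1/2}$ and $n:=\lceil\nu N\rceil$, so that $n/N\asymp\nu$ and $ns\asymp1/\nu$.

For $a\in\mathcal K$ and $b:=a+3n$, average (\ref{M1}) over $a+n<k\leq a+2n$, and then over $a$. Here $r=O(\nu)$. The Poisson kernel is at most $C_0/s$, so by Parseval's identity, (\ref{tele}) and (\ref{bounds}),
\[\sum_k|P_z[e_kH_{ba}]|^2\leq C_0D_z(b,a)/s\leq C/s .\]
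Thus the first term of (\ref{M1}) contributes $O(\nu)$. Shifting $\mathcal K$ by at most $3n$ changes the average of a bounded sequence by $O(\nu)$. So by (\ref{tele}) the average of $D_z(b,a)$ is at most $2S+O(\nu)$. Altogether,
\[S-\re\Gamma\leq C\lambda S+C\nu\quad\mbox{on }W(J).\]
For small $\lambda$ this implies that $S\leq2|\Gamma|+C\nu$, and that $\Gamma$ is $C\nu$-flat on $J$. By Lemma \ref{sector}(a), $|\Gamma|\leq2^\eta|\Gamma(z_J)|+C\nu_J$ on $W'(J)$.

Passing from $J$ to a child multiplies $\nu_J$ by $\sqrt2>2^\eta$. On the top arc, $|\Gamma(z_J)|\leq1/N\leq\nu_J$ by Lemma \ref{top}. Hence $|\Gamma(z_J)|/\nu_J$ remains bounded along the chain, and the lemma follows.
\end{proof}

\subsubsection*{A random walk}
Let $Z_j=\Theta_j+\ii s_j$ for $j\geq j_0$. Here $\Theta_{j_0}$ is uniform on $\T$, and the increments $\Theta_{j+1}-\Theta_j$ are independent Cauchy variables of scale $s_j-s_{j+1}$. Real parts are taken modulo $2\pi$. By the semigroup property, $P_{Z_j}[f]$ is a martingale for every $f\in L_1$. The limit $X$ of $\Theta_j$ is uniform and independent of the increments, and $X-\Theta_j$ is Cauchy of scale $s_j$.

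We say that the walk {\it visits} an arc $I$ of generation $j$ if $Z_j\in W'(I)$. This has probability at most $C_0m(I)$. On the other hand,
\begin{equation}\label{visit}
{\rm Prob}(\mbox{the walk visits }I\mid X=\theta)\geq\tfrac2\pi\arctan\tfrac92>\tfrac56,\qquad\theta\in I.
\end{equation}

\begin{lem}\label{list}
For $0<\tau\leq\tau_0$ there is a set $\cL(\tau)$ of pairs $(J,k_0)$, with $\sum m(J)\leq C/\tau$, that has the following property. Let $I$ be good and $k$ admissible. If $G_k$ is not $\tau$-flat on $I$, or if $I$ is a top arc and $|G_k(z_I)|>\tau$, then some $(J,k_0)\in\cL(\tau)$ satisfies
\[J\supseteq I,\qquad|k-k_0|\,s_I\leq C\tau^{-3}.\]
\end{lem}
\begin{proof}
By Lemma \ref{top}, the pairs $(I,k)$ of the second kind satisfy $\sum m(I)\leq1/\tau$, and we include them all. Call $(I,k)$ {\it active} if it is of the first kind. Let $N_I:=\lceil\tau^{-3}/s_I\rceil$.

{\it Step 1: splitting a gap releases entropy.} Let $(I,k)$ be active, $z\in W'(I)$ and $N=N_I$. Let $0\leq u<v\leq\infty$ satisfy
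\begin{equation}\label{room}
u\leq k-3N,\qquad k+3N\leq v.
\end{equation}
By Lemma \ref{quiet} there are $a\in[k-2N,k-N)$ and $b\in(k+N,k+2N]$ with $|G_a(z)|+|G_b(z)|\leq C\tau^{3/2}$. Since $G_k$ is not $\tau$-flat on $I$, (\ref{M2}) and Harnack's inequality give $D_z(b,a)\geq c\tau$. Four applications of (\ref{tele}), with (\ref{bounds}), yield
\[D_z(v,u)-D_z(a,u)-D_z(v,b)=D_z(b,a)-2\,\re(G_a+G_b)+O(e^{-Ns}).\]
So if $\tau_0$ is small, then with a smaller $c$,
\begin{equation}\label{drop}
D_z(a,u)+D_z(v,b)\leq D_z(v,u)-c\tau .
\end{equation}

{\it Step 2: counting along the walk.} We maintain a finite family of disjoint intervals $[u,v]$, called gaps, starting with $[0,\infty]$. At time $j$, suppose that some active pair $(I,k)$, with $I$ a visited arc of generation $j$, satisfies (\ref{room}) for some gap. We then replace this gap with $[u,a]$ and $[b,v]$, where $a,b$ are given by Step 1 at $z=Z_j$. We repeat this as long as possible, always making the first available choice in a fixed enumeration.

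The sum of $D_{Z_j}(v,u)$ over the gaps is nonnegative, and its initial expectation is at most $\delta$. Its conditional expectation is unchanged by a step of the walk, and by (\ref{drop}) it drops by at least $c\tau$ at each splitting. Hence the expected number of finite endpoints ever present is at most $C/\tau$.

After time $j$, for every active $(I,k)$ with $I$ visited and of generation $j$, the integer $k$ is within $4N_I$ of an endpoint. Indeed, either $k$ lies in a gap for which (\ref{room}) fails, or it lies in a removed interval, whose length is at most $4N_I$.

{\it Step 3: the list.} Run through the active pairs $(I,k)$, generation by generation, and by increasing $k$ for each $I$. Select $(I,k)$ unless some previously selected $(J,k_0)$ has $J\supseteq I$ and $|k-k_0|\leq8N_I$. The required property clearly holds. Consider the selected pairs whose arc contains $X$ and is visited. By Step 2 each of them is within $4N_I$ of an endpoint, and by the selection rule these endpoints are distinct. Taking expectations and using (\ref{visit}) gives $\frac56\sum m(I)\leq C/\tau$.
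\end{proof}

\subsection{Representatives and the exceptional set}\label{s-net}
Put $\tau_{n+1}:=\tau_n^2$ and $\cL_n:=\bigcup_{i\leq n}\cL(\tau_i)$. The sum of $m(J)$ over $\cL_n$ is at most $C/\tau_n$.

Let $(J,k_0)\in\cL_n$. Its {\it tree} is the set of good arcs $I\subseteq J$ with $k_0s_I\geq T+1$. We define its {\it net} $\cN_n=\cN_n(J,k_0)$ as follows. Run through the arcs $I$ of the tree, generation by generation, and for each $I$ through the integers $k$ with $|k-k_0|s_I\leq\tau_n^2$. Call {\it predecessors} the pairs $(I',k')$ already in the net with $I'\supseteq I$. Insert $(I,k)$ if there are fewer than $\tau_n^{-3}$ predecessors and $\varrho_I(k,k')^2>\tau_n$ for all of them.

A point of $\T$ thus lies in the arcs of at most $2\tau_n^{-3}$ members of $\cN_n$. If $(I',k')\in\cN_n$, then $k'$ is admissible for all arcs of the tree inside $I'$.

Let $\cE$ be the union, over all $n\geq0$, of the following arcs $I$.

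\smallskip
(i) Let $(J,k_0)\in\cL_n$, and let $(I',k'),(I'',k'')\in\cN_n\cup\cN_{n+1}$ with $I''\subseteq I'$. Take the arcs $I\subseteq I''$ of the tree for which
\[\frac{\varrho_I(k',k'')^2+\tau_n^2}{\varrho_{I''}(k',k'')^2+\tau_n^2}\notin[\tau_n^\eta,\tau_n^{-\eta}].\]

(ii) Let $(J,k_0)\in\cL_{n+2}$ and $(I',k')\in\cN_{n+2}$. A {\it run} is a chain of arcs of the tree, inside $I'$, on which $G_{k'}$ is $\tau_n^{0.9}$-flat, and whose first arc $I''$ satisfies $|G_{k'}(z_{I''})|\leq\tau_n^{0.8}$. Take the arcs $I$ that belong to a run and satisfy $|G_{k'}(z_I)|\geq\tau_n^{0.6}$.

\begin{lem}\label{exc}
$m(\cE)\leq C\tau_0$.
\end{lem}
\begin{proof}
Fix $n$ and write $\tau=\tau_n$. It suffices to bound the measure in each of (i) and (ii) by $C\tau$.

(i) Apply Lemma \ref{two} with $\sigma=2\tau^2$, and Lemma \ref{sector}(b) to $F_{k'k''}$. Two given members contribute at most $C\tau^{\eta Q}m(I'')=C\tau^{20}m(I'')$. The sum of $m(I'')$ over all choices is at most $C\tau_{n+1}^{-6}\tau^{-1}=C\tau^{-13}$.

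(ii) Fix $(I',k')$ and write $G=G_{k'}$. A run may start at any generation, so we first count the relevant ones. Call $I$ a {\it crossing} if it is the first arc of some run at which $|G(z_I)|\geq\tau^{0.7}$. For each crossing fix such a run, ending at $I$. The earlier arcs of this run are not crossings, so the runs of two nested crossings are disjoint. By Lemma \ref{sector}(a), $|G|\leq3\tau^{0.8}$ on the box $W'$ of the first arc of the run, $|G|\geq\tau^{0.7}/3$ on $W'(I)$, and $|G(z_I)|\leq3\tau^{0.7}$.

Consider $|G(Z_j)|^{1/2}$, from the generation of $I'$ to the last generation of the tree. It is a submartingale, because $|G|^{1/2}$ is subharmonic and is bounded above any positive height. By (\ref{fourier}) it is dominated by the martingale $P_{Z_j}[|q_{k'}|+h_{k'}+g]$, whose initial value is at most $C$ if the walk visits $I'$. By Doob's inequality, conditionally on this visit, the expected number of upcrossings of $[(3\tau^{0.8})^{1/2},(\tau^{0.7}/3)^{1/2}]$ is at most $C/\tau$.

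If $X$ lies in a crossing $I$, then by (\ref{visit}) the walk visits $I'$, the first arc of the run, and $I$, with conditional probability at least $1/2$. When it does, an upcrossing occurs during the run. Hence the sum of $m(I)$ over all crossings is at most $Cm(I')/\tau$.

Every arc in (ii) is preceded in its run by a crossing. Apply Lemma \ref{sector}(b) from each crossing, with $R=c\tau^{-0.1}$. We find that $(I',k')$ contributes at most $C\tau^{199}m(I')$. The sum of $m(I')$ over all choices is at most $C\tau_{n+2}^{-4}=C\tau^{-16}$.
\end{proof}

\begin{lem}\label{approx}
Let $\theta\notin\cE$ and $(J,k_0)\in\cL_n$. Let $I_1\ni\theta$ be an arc of its tree, and let $|k-k_0|s_{I_1}\leq\tau_n^2$. Then there is $(I',k')\in\cN_n$ with $I'\supseteq I_1$ such that
\[|G_k-G_{k'}|\leq\tau_n^{1/4}\quad\mbox{on }W(I)\]
for every arc $I$ of the tree with $\theta\in I\subseteq I_1$.
\end{lem}
\begin{proof}
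We first check that on arcs containing $\theta$, the limit on the number of predecessors in $\cN_i$, $i\geq n$, is never reached. Let $k',k''$ be the degrees of two predecessors at such an arc $I$. Their squared distance exceeded $\tau_i$ when the later one was inserted. By (i), $\varrho_I(k',k'')^2+\tau_i^2\geq\tau_i^{1+\eta}$. By Lemma \ref{two} and (\ref{bounds}),
\[c\tau_i^{1+\eta}\leq|F_{k'k''}(z_I)|\leq C\,\big|e^{\ii k_0z_I}q_{k'}(z_I)-e^{\ii k_0z_I}q_{k''}(z_I)\big| .\]
The complex numbers $e^{\ii k_0z_I}q_{k'}(z_I)$ lie in a disc of radius $C$. So there are at most $C\tau_i^{-2-2\eta}<\tau_i^{-3}$ predecessors.

For $i\geq n$, let $J_i$ be the largest arc with $\theta\in J_i\subseteq J$ and $|k-k_0|s_{J_i}\leq\tau_i^2$. Then $J_n\supseteq I_1$ and $1\leq s_{J_i}/s_{J_{i+1}}\leq2\tau_i^{-2}$. If $J_i$ is in the tree, then by the previous paragraph $\cN_i$ has a member, with arc containing $J_i$ and degree $k_i$, such that $\varrho_{J_i}(k,k_i)^2\leq\tau_i$. We take for $(I',k')$ the member obtained for $i=n$. Lemmas \ref{two} and \ref{sector}(a) give
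\begin{equation}\label{short}
\varrho_I(k,k_i)^2\leq C\tau_i^{1-2\eta}\quad\mbox{for all $I$ in the tree with }J_i\supseteq I,\ s_{J_i}/s_I\leq2\tau_i^{-2}.
\end{equation}

Now fix $I$ as in the statement. There is $l\geq n$ with $J_l\supseteq I$ and $s_{J_l}/s_I\leq2\tau_l^{-2}$: take the last $l$ with $J_l\supseteq I$, or any large $l$ if $k=k_0$. For $n\leq i<l$, (\ref{short}) and the triangle inequality give $\varrho_{J_{i+1}}(k_i,k_{i+1})^2\leq C\tau_i^{1-2\eta}$. Using (i) at $J_{i+1}$ and at $I$, we get $\varrho_I(k_i,k_{i+1})^2\leq C\tau_i^{1-4\eta}$. Adding these distances, and using (\ref{short}) for $i=l$,
\[\varrho_I(k,k')\leq C\sum_{i\geq n}\tau_i^{1/2-2\eta}\leq C\tau_n^{0.48}.\]
The last assertion of Lemma \ref{two} completes the proof.
\end{proof}

\subsection{End of the proof}

\begin{lem}\label{small}
Let $\theta\notin\cE$, and assume that $U_0(z_I)\leq\tau_0^2$ for all arcs $I\ni\theta$. If $I_*\ni\theta$ is good and $ks_{I_*}\geq2T$, then $|G_k|\leq3\tau_0^{1/2}$ on $W'(I_*)$.
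\end{lem}
\begin{proof}
Consider the chain from the top arc $I_0\ni\theta$ to $I_*$. Let $\cC_n$ be empty if $|G_k(z_{I_0})|>\tau_n$. Otherwise let it be the longest initial segment of the chain on which $G_k$ is $\tau_n$-flat. Then $\cC_{n+1}\subseteq\cC_n$. By Lemma \ref{top}, and by (\ref{M2}) with $(a,b)=(0,\infty)$, $\cC_0$ is the whole chain. In view of Lemma \ref{sector}(a), it is enough to prove the case $n=0$ of
\begin{equation}\label{ind}
|G_k(z_I)|\leq\tau_n^{1/2},\qquad I\in\cC_n .
\end{equation}
As the chain is finite, (\ref{ind}) holds for large $n$ by Lemma \ref{sector}(a). Assume it for $n+1$, and write $\tau=\tau_n$.

Let $I_1$ be the first arc of $\cC_n\setminus\cC_{n+1}$, if there is one. Either $I_1=I_0$ or its parent is in $\cC_{n+1}$, and in both cases $|G_k(z_{I_1})|\leq3\tau$. By Lemma \ref{list} at the level $\tau_{n+1}$, there is $(J,k_0)\in\cL_{n+1}\subseteq\cL_{n+2}$ with $J\supseteq I_1$ and $|k-k_0|s_{I_1}\leq C\tau^{-6}$.

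Let $I_2$ be the largest arc with $\theta\in I_2\subseteq I_1$ and $|k-k_0|s_{I_2}\leq\tau_{n+2}^2=\tau^8$. Then $s_{I_1}/s_{I_2}\leq C\tau^{-14}$. By Lemma \ref{sector}(a), for $I\in\cC_n$ between $I_1$ and $I_2$,
\[|G_k(z_I)|\leq C\tau^{1-14\eta}\leq\tfrac12\tau^{0.8}.\]

It remains to treat the arcs of $\cC_n$ inside $I_2$, if any. They belong to the tree of $(J,k_0)$, since $k_0s_I\geq2T-1$ on them. By Lemma \ref{approx} there is $(I',k')\in\cN_{n+2}$, with $I'\supseteq I_2$, such that $|G_k-G_{k'}|\leq\tau_{n+2}^{1/4}=\tau$ on their boxes. So $G_{k'}$ is $C\tau$-flat on these arcs and $|G_{k'}(z_{I_2})|\leq\tau^{0.8}$. In other words, they form a run in the sense of (ii). As $\theta\notin\cE$, they all satisfy $|G_k(z_I)|\leq\tau^{0.6}+\tau\leq\tau^{1/2}$. This proves (\ref{ind}).
\end{proof}

We can now conclude. Consider the points $\theta\notin\cE$ such that $1/M\leq g(\theta)\leq M$, and such that for all arcs $I\ni\theta$,
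\begin{gather}
P_{z_I}[g]\leq M,\qquad U_0(z_I)\leq\tau_0^2,\label{e1}\\
P_{z_I}\big[\,|g-g(\theta)|+|\log(g/g(\theta))|\,\big]\leq\lambda/2\quad\mbox{if $I$ has generation}\geq j_0.\label{e2}
\end{gather}
Almost every $\theta$ is a Lebesgue point of $g$ and of $\log g$. So we can choose $j_0$, depending only on $g$ and $M$, such that (\ref{e2}) fails on a set of measure at most $1/M$. By the Hardy--Littlewood maximal inequality and Lemma \ref{exc}, the other conditions fail on a set of measure at most $C_0\|g\|_1/M+C_0\delta/\tau_0^2+C\tau_0$. Taking $\tau_0$ and then $\delta$ small, we have excluded a set of measure at most $C_0(1+\|g\|_1)/M$.

Let $\theta$ be one of the remaining points. We claim that every arc $I\ni\theta$ of generation at least $j_0$ is good, and that
\begin{equation}\label{final}
P_{z_I}\big[\,|h_k-g|+|\log(h_k/g)|\,\big]\leq C\tau_0^{1/4}\quad\mbox{for $k=0$ and all admissible $k$}.
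\end{equation}
We argue by induction on the generation. For $k$ admissible for $I$ we have $|G_k(z_I)|\leq3\tau_0^{1/2}$. This follows from Lemma \ref{top} if $I$ is a top arc, and otherwise from Lemma \ref{small} applied to the parent of $I$. Then (\ref{UG}), (\ref{close}) and (\ref{e1}) give (\ref{final}). For small $\tau_0$, (\ref{final}) and (\ref{e2}) give (\ref{good}) with $w=g(\theta)$. So $I$ is good, which proves the claim.

For large $k$, choose $I\ni\theta$ with $T\leq ks_I<2T$. By (\ref{vp}) and (\ref{final}),
\[|q_k(\theta)|\leq CP_{z_I}[|q_k|]\leq C\tau_0^{1/4}.\]
Hence $\limsup_{k,l\to\infty}|\log h_k-\log h_l|\leq C\tau_0^{1/4}$ outside a set of measure at most $C_0(1+\|g\|_1)/M$. This upper limit is not affected by our change of prior. Let $\tau_0\to0$ and then $M\to\infty$. It follows that $\log h_k$ converges almost everywhere, and by Lemma \ref{basic}(c) the limit is $\log g$. \qed

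\end{document}
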